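# Learning causal structure from multiple datasets with few or no overlapping variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms such as ION and IOD combine datasets with overlapping variables by listing the causal structures that agree with the independences in each dataset. It has not been known how much overlap is needed before the data say much about variables that are never measured together. We answer this question for Erdős–Rényi DAGs with $n$ variables and average degree $d$, where $d\to\infty$ and $d\le(\log n)/10$.

Suppose the datasets share a fraction $e^{-\gamma d}$ of the variables, with $0\le\gamma\le1$, and are otherwise disjoint. Then a fraction $(1-\gamma)^2+o(1)$ of the edges between variables never measured together appears in every consistent structure, even when arbitrary latent and selection variables are allowed. A polynomial-time rule, correct on every graph, finds almost all of these edges.

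If a vanishing probability of error is tolerated, no overlap is needed. Let $d\gg\log\log n$, and split the variables into disjoint datasets of size $ne^{-\gamma d}$. For $\gamma<1$, a polynomial-time algorithm using only marginal independence tests finds the exact set of children of almost every variable. For $\gamma>1$, no procedure based on conditional independence can do so. Finally, when a fixed number of datasets of linear size cover the variables, the sparsest DAG that fits them is almost entirely correct. No parametric assumptions are made.

## 1 INTRODUCTION

Causal questions often concern variables that no single study records. Laboratories assay different panels of molecules, and surveys change their questions from one wave to the next. One would like to learn how a variable in one study affects a variable in another without running a new study that measures both.

Danks [2005] observed that independence relations sometimes make this possible. The ION algorithm [Tillman *et al.*, 2009] and the IOD algorithm [Tillman and Spirtes, 2011] search for all structures that agree with every dataset, and later methods use constraint solvers for the same purpose [Triantafillou *et al.*, 2010; Nair *et al.*, 2024]. These searches can take exponential time, and their guarantees do not say how informative the result will be.

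The evidence on that point has been discouraging. Mayo-Wilson [2014] proved that combining small studies can lose information that a large study would provide. In simulations with up to 25 variables, Nair *et al.* [2024] found outputs containing many millions of graphs, with the amount of overlap the main influence on their number. The positive results are local rules for particular configurations [Tsamardinos *et al.*, 2012; Schkoda *et al.*, 2024].

Tillman and Spirtes [2011] proposed shrinking the output by assumptions on functional form, and much later work follows this route [Dhir and Lee, 2020; Huang *et al.*, 2020; Suzuki *et al.*, 2026]. Sturma *et al.* [2023] dispense with overlap in a linear model by matching error distributions that recur across datasets.

We show that in large sparse random systems, independence relations alone determine almost everything. There are three results.

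1. **Certainty requires very little overlap.** We find the limiting fraction of edges that belong to every consistent structure (theorem 4.1). It tends to one when the shared fraction of variables is $e^{-o(d)}$, even if each dataset has only one variable of its own.
2. **Recovery requires no overlap.** Almost every variable's children can be found in polynomial time from disjoint datasets. The threshold for the size of a dataset is $ne^{-d}$, with a sharp exponent (theorems 5.1 and 5.2).
3. **Parsimony selects the right structure.** For a fixed number of large datasets, any DAG that fits them and is no larger than the true one is almost correct on the recorded variables (theorem 6.1).

The second result is possible because unrecorded ancestors leave a trace. The pattern of dependences in a dataset reveals the shapes of their ancestral trees, and a large random tree is very unlikely to occur twice. Two datasets can therefore recognize the same ancestor although neither records it.

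We use several existing ideas. Ordering variables by inclusion of their sets of dependent variables goes back to Pearl and Wermuth [1994] and was developed by Textor *et al.* [2015], for a single dataset. Recognizing vertices of a random graph by their neighborhoods underlies shotgun assembly [Mossel and Ross, 2019] and sparse graph alignment [Ganassali and Massoulié, 2020], where the neighborhoods are observed directly. To our knowledge, no earlier result determines the overlap needed for integration, or recovers the edges between disjoint datasets from independence relations.

Section 2 fixes the setting; section 3 gives two results valid for every graph; section 4 determines the overlap needed for certainty; section 5 treats disjoint datasets; section 6 treats parsimony; and section 7 concludes. All proofs are in the appendix.

## 2 BACKGROUND

Let $\mathcal G$ be a directed acyclic graph (DAG) on $[n]=\{1,\dots,n\}$. The sets $\mathbf{An}(v)$ and $\mathbf{De}(v)$ of ancestors and descendants of $v$ include $v$. A *collider* on a path is an interior vertex at which both edges have arrowheads. A *trek* is a path without colliders. In a DAG, its *top* is the vertex from which both of its sides descend.

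We write $x\sim y$ if $x$ and $y$ have a common ancestor. Thus $x\sim x$, and for distinct vertices the relation means that a trek joins them. The *dependence set* of $v$ in a set $A$ is
$$N_A(v)=\{a\in A: a\sim v\}.$$

The datasets record sets $\mathcal V_1,\dots,\mathcal V_m\subseteq[n]$. Put $\mathcal V=\bigcup_i\mathcal V_i$ and $\mathcal O=\bigcap_i\mathcal V_i$. Variables outside $\mathcal V$ are latent. Two variables are *measured together* if some $\mathcal V_i$ contains both.

Like Tillman and Spirtes [2011], we assume the Markov and faithfulness conditions and work in the large-sample limit. Dataset $i$ then tells us the d-separations of $\mathcal G$ among the variables $\mathcal V_i$. In particular, two of its variables are marginally dependent exactly when $x\sim y$. Different datasets may have different parameterizations.

A *maximal ancestral graph (MAG)* represents a DAG with latent and selection variables by directed, bidirected and undirected edges. We use three facts from Richardson and Spirtes [2002].

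- No vertex of a MAG meets both an arrowhead and an undirected edge.
- Two vertices are m-separated given $\mathbf Z$ unless some path between them has all its colliders among the ancestors of $\mathbf Z$ and no other interior vertex in $\mathbf Z$. Such a path is *active*.
- A DAG with latent variables has a marginal MAG with the same separations among the recorded variables. This MAG contains $u\to v$ only if $u$ is an ancestor of $v$ in the DAG.

**Definition 2.1 (entailed edge).** A MAG over $\mathcal V$ is *consistent* if its separations within each $\mathcal V_i$ are those of $\mathcal G$. An edge $u\to v$ is *entailed* if every consistent MAG contains it.

The consistent MAGs form the equivalence class that IOD is designed to return.

**Definition 2.2 (random DAG).** Give each vertex $v$ an independent *time* $\tau_v$, uniform on $[0,d]$. Join each pair of vertices independently with probability $d/n$, and direct each edge from its earlier to its later endpoint.

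This is the usual Erdős–Rényi DAG with a random causal order. In sections 4–6, $\mathcal G$ has this distribution, $\ell=\log n$, and
$$n\to\infty,\qquad d\to\infty,\qquad d\le \ell/10 .$$
The sets $\mathcal V_i$ may depend on $n$, but are fixed before $\mathcal G$ is drawn.

## 3 ENTAILED EDGES

The following rule needs only tests that involve at most one variable outside $\mathcal O$ and condition on at most one variable.

**Definition 3.1 (certified edge).** For distinct $u,v\in\mathcal V$, the edge $u\to v$ is *certified* if the following hold.

(i) There are distinct $x,x',y\in\mathcal O\setminus\{u,v\}$ such that, for both $s=u$ and $s=v$,
$$x\perp\!\!\!\perp x',\qquad x\not\perp\!\!\!\perp x'\mid s,\qquad x\not\perp\!\!\!\perp y,\qquad x\perp\!\!\!\perp y\mid s .$$

(ii) $N_{\mathcal O}(v)\not\subseteq N_{\mathcal O}(u)$.

(iii) No $w\in\mathcal V\setminus\{u,v\}$ satisfies $N_{\mathcal O}(u)\subseteq N_{\mathcal O}(w)\subseteq N_{\mathcal O}(v)$.

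All certified edges can be listed in time $O(n^5)$. Condition (i) joins two known arguments. Two variables that separate the same dependent pair lie on a common path [Danks, 2005; Tsamardinos *et al.*, 2012], and a variable that creates a dependence is an ancestor of neither endpoint [Claassen and Heskes, 2011]. Conditions (ii) and (iii) turn the common path into a single directed edge.

**Theorem 3.1 (correctness).** For every $\mathcal G$, every certified edge is entailed.

The next result gives an obstruction to entailment. Its first hypothesis always holds when there are two datasets.

**Theorem 3.2.** Suppose no variable outside $\mathcal O$ is recorded twice. Let $u,v\in\mathcal V$ never be measured together, and let the edge $u\to v$ be the only directed path from $u$ to $v$ in $\mathcal G$. If $v$ has no descendant in $\mathcal O$, then $u\to v$ is not entailed.

## 4 THE OVERLAP NEEDED FOR ENTAILMENT

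In a random DAG, these two results decide the status of almost every edge.

**Theorem 4.1 (asymptotic completeness).** Let $|\mathcal O|=ne^{-(\gamma+o(1))d}$ for a fixed $\gamma\in[0,1]$. Take distinct $u,v\in\mathcal V$, and condition on $\mathcal G$ containing $u\to v$.

(i) The edge is certified with probability at least $(1-\gamma)^2-o(1)$.

(ii) Suppose also that no variable outside $\mathcal O$ is recorded twice, and that $u$ and $v$ are never measured together. Then, with probability $1-o(1)$, the following are equivalent: the edge is certified; the edge is entailed; $v$ has a descendant in $\mathcal O$. Each has probability $(1-\gamma)^2+o(1)$.

For example, suppose the datasets share one percent of the variables. Then $\gamma=0$, so asymptotically every member of the equivalence class contains almost all true edges between recorded variables, correctly oriented. Under the hypotheses of (ii), enumerating the class adds only a vanishing fraction of the edges between datasets to those found by definition 3.1.

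## 5 INTEGRATION OF DISJOINT DATASETS

When the datasets are disjoint, the disjoint union of their marginal MAGs is consistent, so no edge between them is entailed. These edges can nevertheless be recovered with high probability.

Suppose the graph near $v$ is a tree, and $a\sim v$ is in the same dataset $A$. Then $N_A(v)\cap N_A(a)$ is the dependence set of the latest common ancestor of $v$ and $a$, whether or not that ancestor is recorded. Ordering these intersections by inclusion reconstructs much of the ancestral tree of $v$.

Algorithm 1 calls the shape of each large subtree a *name*. It declares $w$ a descendant of $u$ when $w$ carries nearly all the names of $u$.

**Algorithm 1: Integrate Disjoint Datasets**

*Input:* $n$ and the marginal independences within each dataset.

1. For each $v\in\mathcal V$, let $A=A(v)$ be the first $\mathcal V_i$ containing $v$, and form
$$\mathbf F(v)=\{N_A(v)\cap N_A(a):a\in N_A(v)\}.$$
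2. For each $F\in\mathbf F(v)$, order by inclusion the members of $\mathbf F(v)$ contained in $F$. If the Hasse diagram is a tree with at least $\ell^2$ nodes, its isomorphism type as a tree rooted at $F$ is a *name* of $v$. Let $S(v)$ be the set of names of $v$.
3. For each $u\in\mathcal V$, put
$$D(u)=\{w\in\mathcal V: |S(u)\setminus S(w)|\le \ell^{-50}|S(u)|\}.$$
4. For each $u$, start with $R=D(u)\setminus\{u\}$. While $R\neq\varnothing$, choose $c\in R$ with $|S(c)|$ smallest, output $u\to c$, and remove $D(c)$ from $R$.

The algorithm runs in polynomial time, since rooted trees can be tested for isomorphism in linear time [Aho *et al.*, 1974].

**Theorem 5.1 (recovery).** Suppose $d/\log\log n\to\infty$, and $|\mathcal V_i|\ge ne^{-\gamma d}$ for all $i$, where $\gamma<1$ is fixed. For every $u\in\mathcal V$, the following hold with probability $1-o(1)$, uniformly in $u$.

(i) $D(u)=\mathbf{De}(u)\cap\mathcal V$.

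(ii) If $\mathcal V=[n]$, the edges output from $u$ are exactly the edges out of $u$ in $\mathcal G$.

No overlap is assumed, and in (i) almost all variables may be latent. With $d=(\log n)/10$, for instance, disjoint datasets of size $n^{0.91}$ suffice. Only a fraction $n^{-0.09}$ of the pairs of variables is then measured together.

The bound on $\gamma$ is best possible, even with conditional independence tests of all orders.

**Theorem 5.2 (sharpness).** Suppose the $\mathcal V_i$ partition $[n]$, and $|\mathcal V_i|\le ne^{-\gamma d}$ for all $i$, where $\gamma>1$ is fixed. For every $u$, any procedure whose input is the conditional independences within the datasets misidentifies the set of children of $u$ with probability at least $\frac12\min(1,\gamma-1)^2-o(1)$.

## 6 THE SPARSEST CONSISTENT STRUCTURE

Theorem 5.1 singles out one structure among many consistent ones. Nair *et al.* [2024] suggested using simplicity to choose among consistent structures. The next theorem shows that this works, without overlap and however slowly $d$ grows.

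**Theorem 6.1 (parsimony).** Fix $m$ and $\delta>0$, and suppose $|\mathcal V_i|\ge\delta n$ for all $i$. With probability $1-o(1)$, the following holds uniformly over all DAGs $\mathcal H$ whose vertex set contains $\mathcal V$. Suppose that

(i) $\mathcal H$ has no more vertices and no more edges than $\mathcal G$, and

(ii) $\mathcal H$ has the same pairwise marginal independences as $\mathcal G$ within each $\mathcal V_i$.

Then the subgraphs of $\mathcal H$ and $\mathcal G$ induced on $\mathcal V$ differ in $o(nd)$ directed edges.

The graph $\mathcal G$ has about $nd/2$ edges and itself satisfies (ii). So if two studies record complementary halves of the variables, every sparsest DAG on $[n]$ that fits both has precision and recall tending to one.

## 7 CONCLUSION

For sparse random DAGs, independence relations suffice to learn almost all edges between variables that are never measured together. A shared fraction $e^{-o(d)}$ of the variables makes almost all of these edges logical consequences of the data. Without shared variables, almost all can still be recovered, down to datasets of size about $ne^{-d}$.

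These results are asymptotic and assume correct test outcomes. We have not optimized the constants in algorithm 1 or evaluated it on finite samples, and unlike the certification rule it can err on atypical graphs. Selection variables are allowed in the competing structures of sections 3 and 4, but not in the random graph itself. Sample complexity, other degree distributions, and denser graphs remain open.

## APPENDIX: PROOFS

### A.1 Results for arbitrary graphs

*Proof of theorem 3.1.* Work in a consistent MAG, and write $a\approx b$ if $a=b$ or a trek joins them. Suppose $a\approx w$ and $w\to w'$. We can append this edge to the trek, or stop the trek at $w'$ if it already passes through $w'$. Hence
$$a\approx w\ \text{ and }\ w\in\mathbf{An}(w')\quad\Longrightarrow\quad a\approx w'. \tag{1}$$

Let $s\in\{u,v\}$. Some path between $x$ and $x'$ is active given $s$. It has a collider because $x\not\approx x'$, and all its colliders are ancestors of $s$. So $s$ meets an arrowhead, and therefore meets no undirected edge. Applying (1) to the collider nearest $x'$ gives $x'\approx s$. By (1) again, $s$ is not an ancestor of $x$.

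Fix a trek $\pi$ between $x$ and $y$. It passes through $s$, since $s$ separates its endpoints. One of its edges at $s$ has a tail at $s$, and so is directed out of $s$. A vertex of a trek entered by an arrowhead must be left by a directed edge. Thus $\pi$ is directed from $s$ to an endpoint, and that endpoint is $y$.

This holds for both $u$ and $v$, so one is an ancestor of the other. By (1) and condition (ii), $u$ is an ancestor of $v$. By (1) and condition (iii), a directed path from $u$ to $v$ has no interior vertex. □

For theorem 3.2 we use the *latent projection* of a DAG onto a set $A$. Write $h\Rightarrow a$ if a directed path from $h$ to $a$ has no interior vertex in $A$. For distinct $a,b\in A$, the projection has $a\to b$ if $a\Rightarrow b$, and has $a\leftrightarrow b$ if $h\Rightarrow a$ and $h\Rightarrow b$ for some $h\notin A$. It determines the d-separations within $A$; see Richardson *et al.* [2023]. The copying step below resembles the twin networks of Balke and Pearl [1994].

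*Proof of theorem 3.2.* Let $\mathcal V_j$ contain $v$, so $u\notin\mathcal V_j$. Add a copy $w'$ of each $w\in\mathbf{De}(v)$. Give $w'$ the parents of $w$, replacing those in $\mathbf{De}(v)$ by their copies. Represent the variables in $\mathcal V_j\cap\mathbf{De}(v)$ by the copies, and all other recorded variables by the original vertices. No other dataset uses a copy, because $\mathbf{De}(v)\cap\mathcal O=\varnothing$. Each dataset therefore lies in an ancestral subgraph isomorphic to $\mathcal G$ and keeps its separations.

Now delete $u\to v'$, add $p\to v'$ for every parent $p$ of $u$, and add a new latent parent $\lambda$ of $u$ and $v'$. For datasets other than $j$, the only possible change among their ancestors is a latent parent of $u$ alone, which affects no separation.

For dataset $j$, consider the relations $h\Rightarrow a$ with $a\in\mathcal V_j$. They are unchanged for $h\notin\{u,\lambda\}$. The vertex $\lambda$ now reaches exactly the variables that $u$ reached before, and $u$ reaches a subset of them. So the latent projection is unchanged.

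The marginal MAG of the new DAG is therefore consistent. It does not contain $u\to v$, because $u$ is not an ancestor of $v'$. □

### A.2 Local structure of the random DAG

We first record two properties of trees.

**Lemma A.1.** The following hold in a DAG whose skeleton is a tree.

(i) If the path between $x$ and $x'$ has a collider at $u$, and $w\sim x$ and $w\sim x'$, then $w\in\mathbf{De}(u)$.

(ii) If $b$ is the top of the trek between $a$ and $w$, then $\mathbf{An}(a)\cap\mathbf{An}(w)=\mathbf{An}(b)$. Moreover, $z\sim b$ if and only if $z\sim a$ and $z\sim w$.

*Proof.* (i) The path from $w$ must meet the $x$–$x'$ path at $u$, since otherwise its continuation to $x$ or to $x'$ contains the collider. The trek from $x$ to $w$ then enters $u$ by an arrowhead and is directed from there on.

(ii) Directed paths from a common ancestor to $a$ and $w$ diverge at $b$, which proves the first claim. If $z\sim b$, then $z$ is dependent on both descendants of $b$. Conversely, $b$ lies on the path from $z$ to $a$ or on the path from $z$ to $w$, and a subpath of a trek is a trek. □

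Say that $x$ is *within $k$ legs* of $u$ if it can be reached from $u$ along at most $k$ directed paths, each followed forwards or backwards. Let $B(u)$ be the set of vertices within four legs of $u$. Call $u$ *tree-like* if the skeleton induced on $B(u)$ is a tree.

Every trek from a vertex within two legs of $u$ lies in $B(u)$. So do all ancestors of vertices within three legs, and hence all treks between such vertices. These two observations justify each application of lemma A.1 to $\mathcal G$ below.

Let $\mathcal T$ be a Galton–Watson tree with Poisson($d$) offspring and root $u$. Give each node an independent uniform time in $[0,d]$, and direct the edges by time. Give each node other than the root an independent uniform label in $[n]$.

Call the neighbors of a node that lie away from the root *fresh*. For a node at time $t$, the times of its fresh parents and fresh children are unit-rate Poisson processes on $[0,t]$ and $[t,d]$. Given these times, the subtrees hanging from them are independent.

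Start at a node and repeatedly pass to fresh children, going forward in time by at most $x$. The nodes reached form a Yule process, so their number $Z$, including the start, is geometric with mean $e^x$. The same holds for fresh parents, going backward. In particular,
$$\mathbb E Z=e^x,\qquad \mathbb P(Z\le k)\le ke^{-x},\qquad \mathbb E(1-q)^{Z-1}\le e^{-x}/q\quad(0<q\le1). \tag{2}$$
The last expression bounds the probability that no node reached after the start has its label in a given set of size $qn$.

**Lemma A.2.** With probability $1-O(n^{-1/30})$, $u$ is tree-like and, under a suitable coupling, $B(u)$ is the same in $\mathcal G$ and $\mathcal T$, including times and labels. This also holds conditionally on $u$ being adjacent to a given vertex $v$, with $\mathcal T$ replaced by two independent trees joined at their roots $u$ and $v$.

*Proof.* Explore from $u$, exposing all neighbors of every vertex found to lie in $B(u)$. In $\mathcal T$, (2) gives $\mathbb E|B(u)|\le(2e^d)^4\le16n^{0.4}$. So at most $M=n^{0.45}$ nodes are seen, except with probability $O(\ell n^{-0.05})$.

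While at most $M$ vertices have been seen, one exposure in $\mathcal G$ can be coupled with one in $\mathcal T$ with error $O((dM+d^2)/n)$. This accounts for edges to vertices already seen, repeated labels, and the replacement of Bernoulli by Poisson variables. Unseen times remain independent and uniform. The total error is $O(\ell n^{-0.05}+dM^2/n)$. The same exploration can start from an edge. □

*Proof of theorem 4.1.* Work in the tree of lemma A.2 and fix a small $\varepsilon>0$. The pair $\tau_u<\tau_v$ consists of two ordered uniform times.

For $\gamma<1$, first suppose
$$\varepsilon d\le\tau_u<\tau_v\le(1-\gamma-\varepsilon)d,$$
which has probability $(1-\gamma-2\varepsilon)^2$. Call a fresh parent *useful* if its time is at most $\varepsilon d$ and a member of $\mathcal O$ can be reached from it through fresh children. By (2), for large $n$, a node at time at least $\varepsilon d$ has a Poisson number of useful parents with mean at least $\varepsilon d/2$. The vertices $u$ and $v$ have at most $2d+1$ children in expectation. Hence, with probability $1-o(1)$:

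- $u$ has two useful parents, leading to $x,x'\in\mathcal O$;
- every child $c$ of $u$ or of $v$ has a useful parent, leading to $z_c\in\mathcal O$;
- $v$ has a proper descendant $y\in\mathcal O$, again by (2).

The path from $x$ to $x'$ has its only collider at $u$. The path from $x$ to $y$ is a trek through $u$ and $v$. This gives condition (i) of definition 3.1. Since $z_v\sim v$ and $z_v\not\sim u$, condition (ii) holds.

For condition (iii), suppose $w\notin\{u,v\}$ and $N_{\mathcal O}(u)\subseteq N_{\mathcal O}(w)$. Then $w\sim x$ and $w\sim x'$, so $w\in\mathbf{De}(u)$ by lemma A.1(i). Thus $w$ descends from a child $c\ne v$ of $u$ or of $v$. We have $z_c\sim w$, but the path from $z_c$ to $v$ has a collider at $c$. So $N_{\mathcal O}(w)\not\subseteq N_{\mathcal O}(v)$, and the edge is certified. Letting $\varepsilon\to0$ proves (i), which is trivial for $\gamma=1$.

For (ii), theorem 3.1 shows that all three statements hold with probability $1-o(1)$ in the range of times just considered. If instead $\tau_v\ge(1-\gamma+\varepsilon)d$, the expected number of descendants of $v$ in $\mathcal O$ is at most $e^{(\gamma-\varepsilon)d}|\mathcal O|/n=o(1)$. Since $u$ is tree-like, theorems 3.2 and 3.1 then show that all three statements fail with probability $1-o(1)$. The remaining times have probability $O(\varepsilon)$. □

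### A.3 Disjoint datasets

For theorem 5.1, we first show that no large shape is likely. The *reduction* of a rooted tree is obtained by repeatedly replacing any node that has exactly one subtree by that subtree. An *increasing tree* on $1,\dots,k$ is formed by attaching each node $j\geq 2$ to a node with a smaller number. There are $(k-1)!$ such trees.

**Lemma A.3.** Let $T$ be a reduced tree with $|T|\ge3$ nodes, and let $\rho=0.95$. The probability $r_k(T)$ that a uniform increasing tree on $k$ nodes reduces to $T$ is at most $k\rho^{|T|}$.

*Proof.* Let $\phi_T(x)=\sum_k r_k(T)x^k/k$. This is the exponential generating function of the increasing trees that reduce to $T$. Removing the root, as in Bergeron *et al.* [1992], gives
$$\phi_T'=\phi_T+g_T,\qquad g_T=\prod_R\frac{\phi_R^{m_R}}{m_R!},$$
where $m_R$ is the multiplicity of $R$ among the subtrees at the root of $T$. For the one-node tree, $\phi=e^x-1$.

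The series $g_T$ has nonnegative coefficients and vanishes to order $|T|-1$. Since $xe^{1-x}\le1$,
$$\phi_T(1)=\int_0^1e^{1-x}g_T(x)\,dx\le g_T(1)\int_0^1x^{|T|-2}\,dx\le\tfrac12\, g_T(1).$$

We claim that $\phi_T(1)\le\rho^{|T|}$. Suppose $j$ of the subtrees at the root are single nodes. All the others have at least three nodes, so induction gives
$$g_T(1)\le\frac{((e-1)/\rho)^j}{j!}\,\rho^{|T|-1}\le1.81\,\rho^{|T|-1}\le2\rho^{|T|}.$$
This proves the claim, and $r_k(T)\le k\phi_T(1)$. □

If $\mathbf{An}(b)$ induces a tree, let $T(b)$ be the reduction of that tree rooted at $b$. Equivalently, contract every edge that enters a vertex with only one parent. Call $b$ *big* if $|T(b)|\ge\ell^2$. Let $\mathcal G^b$ be $\mathcal G$ with the edges inside $\mathbf{An}(b)$ deleted. Until the end of the proof of theorem 5.1 we assume its hypotheses, and put
$$K=\ell^2e^{\gamma d},\qquad \sigma=10\log\ell .$$
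The tolerance in algorithm 1 is then $e^{-5\sigma}$.

**Lemma A.4.** With probability $1-o(1)$, both of the following hold.

(E1) For each edge $b\to b'$, consider the set of vertices reachable from $b$ by directed paths avoiding that edge. If it has at least $K$ elements, it meets $A(w)$ for every $w\in\mathcal V$.

(E2) For each big $b$, the tree $T(b)$ is not among the names obtained by running algorithm 1 on the independences of $\mathcal G^b$. Also, $T(b)\ne T(b')$ whenever $\mathbf{An}(b)\cap\mathbf{An}(b')=\varnothing$.

*Proof.* Given the unlabeled graph, the labels are a uniform permutation. So (E1) fails with probability at most $n^3(1-e^{-\gamma d})^K\le n^3e^{-\ell^2}$.

For (E2), fix $b$. Condition on the times, on the set $U=\mathbf{An}(b)$, on all edges not inside $U$, and on $U$ inducing a tree. Each vertex of $U\setminus\{b\}$ then has exactly one child in $U$, and all choices of later children are equally likely. Thus $U$, numbered by decreasing time, carries a uniform increasing tree.

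The conditioning determines the at most $n^2+n$ trees with which $T(b)$ is compared. By lemma A.3 and a union bound over $b$, (E2) fails with probability at most $2n^4\rho^{\ell^2}=o(1)$. □

Next we show that most ancestors of a vertex can be seen from every dataset. Let $u$ be tree-like, with $t=\tau_u$. A proper ancestor $b$ of $u$ is *weak* if fewer than $K$ vertices are reachable from $b$ by directed paths avoiding the first edge of its path to $u$. It is *solid* if $\mathbf{An}(b)$ contains no weak vertex.

A parent of $u$ is *rich* if its ancestors include at least $e^{t-3\sigma}$ big solid vertices with pairwise disjoint ancestor sets. A tree-like $u$ is *typical* if $t\ge9\sigma$ and

(a) $|\mathbf{An}(u)|\le e^{t+\sigma}$;

(b) at most $e^{t-8\sigma}$ members of $\mathbf{An}(u)$, counting $u$, are not solid;

(c) $u$ has two rich parents.

**Lemma A.5.** With probability $1-o(1)$, a given vertex $u$ and all its children and grandchildren are typical.

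*Proof.* Work in $\mathcal T$, with $t\ge9\sigma$. By Markov's inequality, (a) fails with probability at most $\ell^{-10}$.

Put $\eta=Ke^{-d}$. Since $\gamma<1$ and $d/\log\ell\to\infty$, $\eta$ tends to zero faster than every power of $1/\ell$. By (2), an ancestor at time $s$ is weak with probability at most $\eta e^s$. Its proper ancestors have intensity $e^{s-r}$ at time $r$. So it fails to be solid with probability at most
$$\eta e^s+\int_0^se^{s-r}\eta e^r\,dr=\eta(1+s)e^s. \tag{3}$$
Integrating against $e^{t-s}\,ds$, the expected number of proper ancestors of $u$ that are not solid is at most $\eta(1+d)^2e^t$. Hence (b) fails with probability $O(\ell^{-10})$.

For (c), first consider an ancestor $b$ at a time in $[\sigma/2,\sigma)$. By (2), with probability $1-o(1)$ it has at least $\ell^3$ ancestors at times at least $1$. Each of these independently has, with a fixed positive probability, a parentless parent at a time below $1$. Such parents are leaves of $T(b)$. Together with (3), this shows that $b$ is big and solid with probability $1-o(1)$.

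Now consider a parent of $u$ at a time in $[t-\sigma,t]$. By (2), with probability $1-o(1)$ it has at least $4e^{t-3\sigma}$ ancestors at times at least $\sigma$. Each of these independently has, with probability at least $1/2$, a big solid parent at a time in $[\sigma/2,\sigma)$. Those parents have disjoint ancestor sets. So the parent of $u$ is rich with probability $1-o(1)$. The number of rich parents is thus Poisson with mean at least $\sigma/2$, and (c) fails with probability $O(\ell^{-4})$.

By lemma A.2, $\mathcal G$ has in expectation $O(n\ell^{-4})$ atypical vertices at times at least $9\sigma$. Its maximum degree is at most $\ell$, except with probability $n(ed/\ell)^\ell=o(1)$. Therefore only $o(n)$ vertices are within two edges of such an atypical vertex, with probability $1-o(1)$. The lemma follows by symmetry and because $\mathbb P(\tau_u<9\sigma)=o(1)$. □

We can now say which variables carry which names. Let $S^\circ(u)$ be the set of trees $T(b)$ for big solid ancestors $b$ of $u$.

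**Lemma A.6.** Suppose (E1) and (E2) hold, and $u\in\mathcal V$ is typical, with $t=\tau_u$.

(i) $S^\circ(u)\subseteq S(w)$ for every $w\in\mathbf{De}(u)\cap\mathcal V$.

(ii) $|S(u)|\le e^{t+\sigma}$ and $|S(u)\setminus S^\circ(u)|\le e^{t-8\sigma}$.

(iii) If $b\in\mathbf{An}(u)$ is big, $w\in\mathcal V$ and $w\not\sim b$, then $T(b)\notin S(w)$.

*Proof.* (i) Put $A=A(w)$. All vertices dependent on $w$ are within three legs of $u$. By lemma A.1(ii), the members of $\mathbf F(w)$ are the sets $N_A(c)$, where $c$ is the top of the trek from $w$ to some $a\in A$. Call such a $c$ *visible*, with *witness* $a$. By (E1), every proper ancestor of $u$ that is not weak is visible.

Call two vertices *incomparable* if neither is an ancestor of the other. If $c$ is visible and $c'\in\mathbf{An}(w)$ is incomparable with $c$, then
$$N_A(c)\not\subseteq N_A(c'). \tag{4}$$
Indeed, the path from a witness of $c$ to $c'$ has a collider where the paths from $c$ and $c'$ to $w$ merge.

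Let $b$ be solid, so all of $\mathbf{An}(b)$ is visible. If $c$ is visible and $N_A(c)\subseteq N_A(b)$, then (4) shows that $c$ is an ancestor or a descendant of $b$. In the second case the two sets are equal. So the members of $\mathbf F(w)$ contained in $N_A(b)$ are exactly the sets $N_A(c)$ with $c\in\mathbf{An}(b)$.

By (4), incomparable vertices of $\mathbf{An}(b)$ give incomparable sets. An edge $c\to c'$ in $\mathbf{An}(b)$ gives $N_A(c)\subseteq N_A(c')$. Equality holds if $c$ is the only parent of $c'$. Otherwise the inclusion is strict, by (4) applied to another parent. The Hasse diagram is therefore $T(b)$.

(ii) Take $w=u$ above. Each member of $\mathbf F(u)$ comes from an ancestor of $u$, and a solid ancestor gives either no name or a name in $S^\circ(u)$. Now apply (a) and (b).

(iii) Since $w\not\sim b$, every trek from $w$ avoids $\mathbf{An}(b)$. So $N_{A(w)}(w)$ is the same in $\mathcal G$ and $\mathcal G^b$.

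Suppose two of its members $a,a'$ are dependent in $\mathcal G$ but not in $\mathcal G^b$. Then a trek between them passes through $\mathbf{An}(b)$, so both are within two legs of $u$. This trek and the treks from $a$ and $a'$ to $w$ all lie in $B(u)$. The last two connect $a$ to $a'$ while avoiding $\mathbf{An}(b)$, which is impossible in a tree.

Hence $S(w)$ is the same in $\mathcal G$ and $\mathcal G^b$, and (E2) applies. □

*Proof of theorem 5.1.* Assume the events of lemmas A.4 and A.5, and put $t=\tau_u$. By (E2) and lemma A.6(i), the ancestors of each rich parent contribute at least $e^{t-3\sigma}$ distinct names to $S(u)$. With lemma A.6(ii), this gives
$$e^{t-8\sigma}\le e^{-5\sigma}|S(u)|\le e^{t-4\sigma}.$$

A recorded descendant of $u$ lacks at most $e^{t-8\sigma}$ names of $u$, so it belongs to $D(u)$. Any other $w\in\mathcal V$ is independent of one of the two rich parents, by lemma A.1(i), and hence of every ancestor of that parent. By lemma A.6(iii), it lacks at least $e^{t-3\sigma}$ names of $u$, so $w\notin D(u)$. This proves (i).

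Now let $\mathcal V=[n]$. Since the children of $u$ are typical, $D(u)\setminus\{u\}$ is the disjoint union of the sets $D(c)=\mathbf{De}(c)$ over the children $c$. It suffices to show that each such $c$ has strictly fewer names than any proper descendant $w$ of $c$.

Let $g$ be the child of $c$ from which $w$ descends. It is typical, so it has a rich parent other than $c$. The ancestors of this parent contribute at least $e^{\tau_g-3\sigma}$ names to $S(w)$. By (E2), none of them is in $S^\circ(c)$. Hence
$$|S(w)|\ge|S^\circ(c)|+e^{\tau_g-3\sigma}>|S^\circ(c)|+e^{\tau_c-8\sigma}\ge|S(c)|.$$
Each iteration of step 4 therefore outputs one child and removes exactly its descendants. □

*Proof of theorem 5.2.* Fix $0<\kappa<\min(1,\gamma-1)$ and a vertex $u'\ne u$. Let $A$ be the union of the datasets containing $u$ and $u'$. Let $E$ be the event that

- $\tau_u,\tau_{u'}\le\kappa d$;
- neither $u$ nor $u'$ is dependent on any other member of $A$;
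- $u$ and $u'$ have different sets of children.

In $\mathcal T$, a root at time at most $\kappa d$ is dependent on at most $e^{(1+\kappa)d}$ other nodes in expectation. Each has its label in $A$ with probability at most $2e^{-\gamma d}$. So, given the first condition, the second fails with probability $o(1)$. The third fails with probability at most $\left(1-(1-\kappa)\frac dn(1-\frac dn)\right)^{n-2}=o(1)$. Thus $\mathbb P(E)=\kappa^2-o(1)$.

Exchanging the labels $u$ and $u'$ preserves the distribution of $\mathcal G$ and the event $E$. On $E$, each of these two vertices has no ancestor in common with the rest of $A$. It is therefore separated from the rest of its dataset given any subset, and conditioning on it changes nothing. So the exchange preserves the input but changes the children of $u$. No answer is right for both graphs, and the error probability is at least $\mathbb P(E)/2$. Let $\kappa$ increase to $\min(1,\gamma-1)$. □

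### A.4 Parsimony

For theorem 6.1, we show that each dataset forces a near copy of $\mathcal G$ inside $\mathcal H$, and then that these copies coincide. The second step uses a form of the asymmetry of random graphs; compare Kim *et al.* [2002].

**Lemma A.7.** With probability $1-o(1)$, there are no maps $f,g:[n]\to[n]$ and $3n$ pairs $(x,y)$ such that the $6n$ pairs $\{f(x),f(y)\}$ and $\{g(x),g(y)\}$ are distinct edges of $\mathcal G$.

*Proof.* A union bound gives $n^{2n}\binom{n^2}{3n}(d/n)^{6n}\le(d^6/n)^n=o(1)$. □

*Proof of theorem 6.1.* All estimates below hold in probability, uniformly in $\mathcal H$. Ancestor sets refer to $\mathcal G$ unless stated otherwise.

Since $\mathbb E\sum_v\deg(v)^2=O(nd^2)$, the Cauchy–Schwarz inequality shows that any $o(n)$ vertices meet $o(nd)$ edges of $\mathcal G$. Let $X$ be the set of vertices that are not tree-like or have fewer than two parents in some $\mathcal V_i$. Then $|X|=o(n)$.

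For fixed $\varepsilon>0$, all but $(\varepsilon+o(1))n$ vertices have at least $\varepsilon\delta d/4$ parents, and as many children, in each $\mathcal V_i$. Only $o(n)$ vertices have $\varepsilon\delta d/8$ or more children in $X$. Hence all but $o(nd)$ edges $u\to v$ are *good*: for each $i$, $u$ has at least $\sqrt d$ parents in $\mathcal V_i$, and $v$ has at least $\sqrt d$ children in $\mathcal V_i\setminus X$.

*Step 1: a map from $\mathcal H$ to $\mathcal G$.* Fix $i$. For a vertex $x$ of $\mathcal H$, let $C(x)$ be the set of its $\mathcal H$-descendants in $\mathcal V_i$. These are pairwise dependent in $\mathcal H$, hence in $\mathcal G$.

Suppose $C(x)$ contains a tree-like vertex $c$. Then the sets $\mathbf{An}(a)$ with $a\in C(x)$ are pairwise intersecting subtrees of $B(c)$. By the Helly property of subtrees and lemma A.1(ii), there is a unique vertex $f_i(x)$ with
$$\mathbf{An}(f_i(x))=\bigcap_{a\in C(x)}\mathbf{An}(a).$$
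For other $x$, leave $f_i(x)$ undefined.

If $x\to y$ is in $\mathcal H$ and $f_i(y)$ is defined, then $f_i(x)$ is defined and is an ancestor of $f_i(y)$. Call the unique directed path between them the *image* of the edge.

We also have $f_i(c)=c$ for every $c\in\mathcal V_i\setminus X$. Indeed, $c$ has two $\mathcal G$-parents in $\mathcal V_i$. Each member of $C(c)$ is dependent on both, first in $\mathcal H$ and therefore in $\mathcal G$. By lemma A.1(i), it is a $\mathcal G$-descendant of $c$.

*Step 2: almost every edge is an image.* Consider a path $p\to u\to v\to c$ in $\mathcal G$, with $p\in\mathcal V_i$ and $c\in\mathcal V_i\setminus X$. In $\mathcal H$, take a directed path to $c$ from a common ancestor of $p$ and $c$. Along it, the values of $f_i$ move monotonically from an ancestor of $p$ to $c$, within the tree $\mathbf{An}(c)$. So the image of some edge contains $u\to v$. That image equals $u\to v$, or ends with $p\to u\to v$, or ends with $u\to v\to c$.

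Suppose $u\to v$ is good and is not itself an image. Then either every choice of $p$ gives an image ending with $p\to u\to v$, or every choice of $c$ gives one ending with $u\to v\to c$. In both cases, at least $\sqrt d$ edges of $\mathcal H$ have $u\to v$ among the last two edges of their images. There are thus at most $2|E(\mathcal H)|/\sqrt d=o(nd)$ such edges $u\to v$.

So $f_i$ maps some set $E_i$ of edges of $\mathcal H$ bijectively onto all but $o(nd)$ edges of $\mathcal G$. Since $\mathcal H$ has no more edges than $\mathcal G$, the set $E_i$ omits only $o(nd)$ edges of $\mathcal H$.

*Step 3: the maps agree.* Consider the edges in $E_i\cap E_j$ whose images under $f_i$ and $f_j$ differ. Each shares an image with at most two others, so a third of them can be chosen with all images distinct. Number the vertices of $\mathcal H$ within $[n]$ and extend both maps arbitrarily. Lemma A.7 shows that there are fewer than $9n$ such edges. Hence all the maps agree on a set $E^*\subseteq\bigcap_iE_i$ that omits $o(nd)$ edges of $\mathcal H$, and whose image omits $o(nd)$ edges of $\mathcal G$.

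*Step 4: comparison on $\mathcal V$.* Almost every vertex of $\mathcal G$ has degree at least $d/2$, so by step 2 each $f_i$ takes $n-o(n)$ values. As $\mathcal H$ has at most $n$ vertices, all but $o(n)$ of these values have a single preimage. Thus there is a set $Y$ of $o(n)$ vertices such that $f_i^{-1}(a)=\{a\}$ for every $i$ and every $a\in\mathcal V_i\setminus Y$.

Let $u\to v$ be the image of $x\to y\in E^*$, with $u\in\mathcal V_i\setminus Y$ and $v\in\mathcal V_j\setminus Y$. Then $f_i(x)=u$ and $f_j(y)=v$, so $x=u$ and $y=v$. Hence $\mathcal H$ contains all but $o(nd)$ of the edges of $\mathcal G$ on $\mathcal V$.

Conversely, an edge of $E^*$ with both ends in $\mathcal V\setminus X$ is its own image, so it belongs to $\mathcal G$. The edges of $E^*$ that meet $X$ have distinct images meeting $f_1(X\cap\mathcal V)$, a set of $o(n)$ vertices. There are therefore $o(nd)$ of them. □
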